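# A Short Derivation of the Lyapunov Covariance of Four Neural Eigenvector Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delmas and Alberge obtained in closed form the asymptotic covariance of the eigenvector estimators given by the SGA, GHA, WSA and OFA algorithms with a small constant step size. We give a simpler proof, which treats the four algorithms at once and solves no system of equations. It rests on one observation: a small rotation of two eigenvectors moves the mean field along the same direction as the noise. The Cayley–Hamilton theorem then expresses the covariance of each pair as a sum of two rank-one matrices. The setting is theirs: independent Gaussian observations, simple positive target eigenvalues, and the usual conditions on the parameters. As in their work, what is determined is the solution of the Lyapunov equation of the Gaussian approximation, and the approximation itself is not proved.

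## 1 Introduction

Several neural learning rules estimate individual eigenvectors of a covariance matrix. The *Stochastic Gradient Ascent* (SGA) algorithm [2], the *Generalized Hebbian Algorithm* (GHA) [3] and the *Weighted Subspace Algorithm* (WSA) [4] seek dominant eigenvectors, and the *Optimal Fitting Analyzer* (OFA) [5], [2] seeks minor ones. Their steady-state errors are described by a Lyapunov equation, whose solution for the four rules is the main result of Delmas and Alberge [1, Th. 2]. The case of one vector is in [6], and Oja's subspace rule is studied in [7]. Later work includes diffusion approximations for one vector [8] and for the SGA [9], and a Gaussian approximation for the subspace error of the orthonormalized iteration [10]. For the full theorem we know of no proof other than that of [1].

That proof computes two block matrices for each algorithm and changes basis to split the equation into parts of order one and two. It then solves the parts of order two algorithm by algorithm, the longest calculation (for the WSA) being omitted. Our aim is to remove these computations. We keep from [1] the idea of splitting by pairs of eigenvectors, which here follows from two scalar identities. A general formula for Lyapunov equations of order two is classical ([11, Sec. 4.4.6], [12, Eq. (2.68)]), and our last step is a special case of it, proved in two lines. What we add is a common form for the four fields and the relation between rotation and noise, which makes the solution immediate.

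Section 2 puts the algorithms in the common form. Section 3 linearizes it, states the two theorems and draws some consequences, and Section 4 gives an example. The theorems are proved in Appendices A and B, without using any result of [1]. Appendix C checks that our expressions agree with those printed there.

Bold letters denote vectors and matrices, $^T$ is transposition, $\otimes$ is the Kronecker product, and Vec stacks the columns of a matrix. We write $1_A$ for the indicator of a condition $A$.

## 2 The algorithms under study

### 2.1 Common structure

The observations $\mathbf{x}_t\in\mathbb{R}^n$ are independent zero-mean Gaussian vectors with covariance $\mathbf{R}$. This matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\mathbf{v}_1,\dots,\mathbf{v}_n$. The target is $\mathbf{W}_*=(\mathbf{v}_i)_{i\in J}$, where $J=\{1,\dots,r\}$ or $J=\{n-r+1,\dots,n\}$. Each $\lambda_i$ with $i\in J$ is assumed simple and positive, as the results of [1] also require. The columns $\mathbf{w}_i$ of an $n\times r$ matrix $\mathbf{W}$ and the unit vectors $\mathbf{e}_i$ of $\mathbb{R}^r$ are indexed by $J$.

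All four algorithms have the form

$$\mathbf{w}_{t+1,i}=\mathbf{w}_{t,i}+\gamma f_i(\mathbf{W}_t,\mathbf{x}_t\mathbf{x}_t^T),\qquad i\in J,\tag{2.1}$$

$$f_i(\mathbf{W},\mathbf{X})=s_i\mathbf{X}\mathbf{w}_i-\sum_{k\in J}(s_i-p_{k,i})(\mathbf{w}_k^T\mathbf{X}\mathbf{w}_i)\,\mathbf{w}_k+\varepsilon(1-\mathbf{w}_i^T\mathbf{w}_i)\,\mathbf{w}_i,\tag{2.2}$$

with constants $s_i$, $\varepsilon$ and $p_{k,i}$ such that $p_{i,i}=0$.

### 2.2 Dominant and minor eigenvector algorithms

For the dominant algorithms, $J=\{1,\dots,r\}$ and

$$f_i^{SGA}=\Big[\alpha_i(\mathbf{I}-\mathbf{w}_i\mathbf{w}_i^T)-\sum_{k<i}(\alpha_i+\alpha_k)\mathbf{w}_k\mathbf{w}_k^T\Big]\mathbf{X}\mathbf{w}_i,\qquad \alpha_1,\dots,\alpha_r>0,\tag{2.3}$$

$$f_i^{GHA}=\Big[\mathbf{I}-\sum_{k\le i}\mathbf{w}_k\mathbf{w}_k^T\Big]\mathbf{X}\mathbf{w}_i,\tag{2.4}$$

$$f_i^{WSA}=\Big[\mathbf{I}-\sum_{k\le r}\frac{\beta_i}{\beta_k}\mathbf{w}_k\mathbf{w}_k^T\Big]\mathbf{X}\mathbf{w}_i,\qquad 0<\beta_1<\dots<\beta_r.\tag{2.5}$$

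For the minor algorithm, $J=\{n-r+1,\dots,n\}$ and

$$f_i^{OFA}=\Big[-\mathbf{I}+\mathbf{w}_i\mathbf{w}_i^T-\beta\sum_{k>i}\mathbf{w}_k\mathbf{w}_k^T\Big]\mathbf{X}\mathbf{w}_i+(1-\mathbf{w}_i^T\mathbf{w}_i)\mathbf{w}_i,\tag{2.6}$$

under the conditions of [2],

$$\lambda_{n-r+1}<1,\qquad 1+\beta>\lambda_{n-r+1}/\lambda_n.\tag{2.7}$$

Comparing with (2.2) gives the following constants, for $i<j$ in $J$ and $a=\beta_i/\beta_j\in(0,1)$.

| | $s_i$ | $\varepsilon$ | $p_{j,i}$ | $p_{i,j}$ |
|---|---|---|---|---|
| SGA | $\alpha_i$ | $0$ | $\alpha_i$ | $-\alpha_i$ |
| GHA | $1$ | $0$ | $1$ | $0$ |
| WSA | $1$ | $0$ | $1-a$ | $1-a^{-1}$ |
| OFA | $-1$ | $1$ | $-1-\beta$ | $-1$ |

## 3 Asymptotic covariance analysis

### 3.1 The Lyapunov equation of the Gaussian approximation

Let $f$ stack the vectors $f_i$. It is affine in $\mathbf{X}$, so the mean field is $f(\mathbf{W},\mathbf{R})$. Put

$$\mathbf{D}=\frac{\partial f(\mathbf{W},\mathbf{R})}{\partial\,\mathrm{Vec}\mathbf{W}}\Big|_{\mathbf{W}=\mathbf{W}_*},\qquad \mathbf{G}=\mathrm{Cov}\,f(\mathbf{W}_*,\mathbf{x}_t\mathbf{x}_t^T).\tag{3.8}$$

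The matrix to be determined is the solution $\mathbf{C}_W$ of

$$\mathbf{D}\mathbf{C}_W+\mathbf{C}_W\mathbf{D}^T+\mathbf{G}=\mathbf{O}.\tag{3.9}$$

Its interest comes from the Gaussian approximation of [13, Th. 2, p. 108],

$$\gamma^{-1/2}\,\mathrm{Vec}(\mathbf{W}_t-\mathbf{W}_*)\xrightarrow{\mathcal L}\mathcal N(\mathbf{0},\mathbf{C}_W),\qquad\gamma\to0,\ t\to\infty.\tag{3.10}$$

Delmas and Alberge point out that the hypotheses of that result are not all verified for these algorithms. They admit (3.10), and their theorem is the solution of (3.9). Ours has the same scope: (3.10) serves to interpret Theorems 1 and 2 and plays no part in their proofs.

### 3.2 Covariance of the eigenvector estimators

#### 3.2.1 The field near the target

We use the orthonormal basis $\mathbf{e}_i\otimes\mathbf{v}_k$, in which the error has coordinates $u_{k,i}=\mathbf{v}_k^T(\mathbf{w}_i-\mathbf{v}_i)$, for $i\in J$ and $1\le k\le n$. For $k\notin J$ we set $p_{k,i}=s_i$ and $u_{i,k}=0$.

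**Derivative.** To first order in $u$, for $k,i\in J$,

$$\mathbf{w}_k^T\mathbf{R}\mathbf{w}_i=\lambda_i1_{k=i}+\lambda_ku_{k,i}+\lambda_iu_{i,k},\qquad \mathbf{w}_i^T\mathbf{w}_i=1+2u_{i,i}.$$

Inserting this in (2.2) gives, to first order and for every $k$,

$$\begin{aligned}\mathbf{v}_k^Tf_i(\mathbf{W},\mathbf{R})&=s_i(\lambda_k-\lambda_i)u_{k,i}-(s_i-p_{k,i})(\lambda_ku_{k,i}+\lambda_iu_{i,k})-2\varepsilon u_{i,i}1_{k=i}\\&=p_{k,i}(\lambda_ku_{k,i}+\lambda_iu_{i,k})-s_i\lambda_i(u_{k,i}+u_{i,k})-2\varepsilon u_{i,i}1_{k=i}.\end{aligned}\tag{3.11}$$

**Noise.** With $y_k=\mathbf{v}_k^T\mathbf{x}_t$, (2.2) also gives

$$\mathbf{v}_k^Tf_i(\mathbf{W}_*,\mathbf{x}_t\mathbf{x}_t^T)=p_{k,i}\,y_ky_i,\tag{3.12}$$

which vanishes for $k=i$. The $y_k$ are independent and centered. Hence for $k\ne i$ the product $y_ky_i$ is centered with variance $\lambda_k\lambda_i$, and products belonging to different pairs $\{k,i\}$ are uncorrelated.

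To each pair $i<j$ in $J$ we attach

$$\delta=\lambda_i-\lambda_j>0,\qquad\mathbf{p}=(p_{j,i},\,p_{i,j})^T,\qquad\mathbf{z}=(1,-1)^T,\tag{3.13}$$

$$\tau=(s_i-p_{i,j})\lambda_i+(s_j-p_{j,i})\lambda_j,\qquad\kappa=p_{j,i}s_j\lambda_j-p_{i,j}s_i\lambda_i.\tag{3.14}$$

The last two numbers take the following values.

| | $\tau$ | $\kappa$ |
|---|---|---|
| SGA | $\alpha_i\lambda_i+\alpha_j\lambda_j+\alpha_i\delta$ | $\alpha_i(\alpha_i\lambda_i+\alpha_j\lambda_j)$ |
| GHA | $\lambda_i$ | $\lambda_j$ |
| WSA | $a^{-1}\lambda_i+a\lambda_j$ | $(1-a)(a^{-1}\lambda_i+\lambda_j)$ |
| OFA | $\beta\lambda_j$ | $(1+\beta)\lambda_j-\lambda_i$ |

All are positive, by (2.7) in the case of the OFA. Appendix A deduces the following.

**Theorem 1.** *Under the assumptions of Section 2, all eigenvalues of $\mathbf{D}$ are real and strictly negative, for each of the four algorithms.*

This contains [1, Th. 1], which for the WSA asserts only that the real parts are negative.

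#### 3.2.2 Closed form of the solution

The main result is proved in Appendix B.

**Theorem 2.** *Under the assumptions of Section 2, equation (3.9) has, for each of the four algorithms, the unique solution*

$$\mathbf{C}_W=\sum_{i\in J}\sum_{k\ne i}b_{k,i}\,(\mathbf{e}_i\mathbf{e}_i^T\otimes\mathbf{v}_k\mathbf{v}_k^T)+\sum_{\substack{i,j\in J\\ i\ne j}}c_{i,j}\,(\mathbf{e}_i\mathbf{e}_j^T\otimes\mathbf{v}_j\mathbf{v}_i^T),\tag{3.15}$$

*where*

$$b_{k,i}=\frac{s_i\lambda_i\lambda_k}{2(\lambda_i-\lambda_k)}\qquad\text{for }k\notin J,\tag{3.16}$$

$$\boldsymbol\Sigma\stackrel{\rm def}{=}\begin{pmatrix}b_{j,i}&c_{i,j}\\c_{j,i}&b_{i,j}\end{pmatrix}=\frac{\lambda_i\lambda_j}{2\tau}\Big(\mathbf{p}\mathbf{p}^T+\frac{\kappa}{\delta}\,\mathbf{z}\mathbf{z}^T\Big)\qquad\text{for }i<j\text{ in }J.\tag{3.17}$$

*Explicitly,*

$$\boldsymbol\Sigma^{SGA}=\frac{\alpha_i\lambda_i\lambda_j}{2\delta}\,\mathbf{z}\mathbf{z}^T,\qquad\boldsymbol\Sigma^{GHA}=\frac{\lambda_j}{2\delta}\begin{pmatrix}\lambda_i&-\lambda_j\\-\lambda_j&\lambda_j\end{pmatrix},\tag{3.18}$$

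$$\boldsymbol\Sigma^{WSA}=\frac{(1-a)\lambda_i\lambda_j}{2(\lambda_i+a^2\lambda_j)}\left[(1-a)\begin{pmatrix}a&-1\\-1&a^{-1}\end{pmatrix}+\frac{\lambda_i+a\lambda_j}{\delta}\,\mathbf{z}\mathbf{z}^T\right],\tag{3.19}$$

$$\boldsymbol\Sigma^{OFA}=\frac{(2+\beta)\lambda_i}{2\beta}\begin{pmatrix}\beta&1\\1&0\end{pmatrix}+\frac{\lambda_i\lambda_j}{2\delta}\,\mathbf{z}\mathbf{z}^T.\tag{3.20}$$

### 3.3 Discussion of the results

First, the proof has a simple explanation. When $\mathbf{W}$ has orthonormal columns, (2.2) gives $\mathbf{w}_k^Tf_i=p_{k,i}\,\mathbf{w}_k^T\mathbf{X}\mathbf{w}_i$. A pair of columns therefore interacts through one number, $\mathbf{w}_j^T\mathbf{X}\mathbf{w}_i$, and always responds along $\mathbf{p}$. Sampling noise gives this number the value $y_iy_j$. A small rotation $(u_{j,i},u_{i,j})^T=\theta\mathbf{z}$ gives it the mean value $-\delta\theta$ to first order. So if $-\mathbf{A}$ is the block of $\mathbf{D}$ belonging to the pair, then $\mathbf{A}\mathbf{z}=\delta\mathbf{p}$.

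Second, the resemblance to batch estimation observed in [1] becomes an identity. For the eigenvectors of the sample covariance matrix, the corresponding block of the asymptotic covariance is $\boldsymbol\Sigma_{\rm batch}=\lambda_i\lambda_j\delta^{-2}\mathbf{z}\mathbf{z}^T$ [14, Th. 13.5.1]. Let $\boldsymbol\Gamma=\lambda_i\lambda_j\mathbf{p}\mathbf{p}^T$ be the block of $\mathbf{G}$. By (A.2) below, (3.17) reads

$$\boldsymbol\Sigma=\frac{\boldsymbol\Gamma+(\det\mathbf{A})\,\boldsymbol\Sigma_{\rm batch}}{2\,\mathrm{Tr}\,\mathbf{A}}.\tag{3.21}$$

Moreover $\boldsymbol\Sigma_{\rm batch}=\mathbf{A}^{-1}\boldsymbol\Gamma\mathbf{A}^{-T}$, an expression familiar from averaged stochastic approximation [15].

Finally, the sum $u_{j,i}+u_{i,j}$ is the first-order part both of the projector error $\mathbf{v}_i^T\mathbf{W}\mathbf{W}^T\mathbf{v}_j$ and of the orthogonality defect $\mathbf{w}_i^T\mathbf{w}_j$. Since $(1,1)\mathbf{z}=0$, its variance under the limit law in (3.10) is

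$$d_{i,j}=\frac{\lambda_i\lambda_j(p_{j,i}+p_{i,j})^2}{2\tau}.\tag{3.22}$$

For the SGA, GHA, WSA and OFA this equals, respectively,

$$0,\qquad\frac{\lambda_j}{2},\qquad\frac{(1-a)^4\lambda_i\lambda_j}{2a(\lambda_i+a^2\lambda_j)},\qquad\frac{(2+\beta)^2\lambda_i}{2\beta}.$$

These are the coefficients $d_{i,j}$ of the projector covariance in [1, Eqs. (3.52)–(3.55)], with the last two now in factored form.

## 4 A numerical example

Take $\mathbf{R}=\mathrm{Diag}(1.75,1.5,0.5,0.25)$ and $r=2$, as in [1], and consider the WSA with $a=1/2$. Then $\delta=1/4$, $\mathbf{p}=(1/2,-1)^T$, $\tau=17/4$ and $\kappa=5/2$. Equations (A.1) and (3.17) give

$$\mathbf{A}=\begin{pmatrix}1&7/8\\3&13/4\end{pmatrix},\qquad\boldsymbol\Sigma=\frac{21}{272}\begin{pmatrix}41&-42\\-42&44\end{pmatrix}.$$

Direct multiplication confirms that $\mathbf{A}\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf{A}^T=\frac{21}{8}\mathbf{p}\mathbf{p}^T=\lambda_1\lambda_2\,\mathbf{p}\mathbf{p}^T$.

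## 5 Conclusion

The four covariance formulas of Delmas and Alberge are instances of one formula. It follows from a single linearization, the relation $\mathbf{A}\mathbf{z}=\delta\mathbf{p}$ and the Cayley–Hamilton theorem. The individual algorithms enter only through the values of a few constants.

## A Proof of Theorem 1

Group the coordinates $u_{k,i}$ according to the set $\{k,i\}$. By (3.11) and (3.12), both $\mathbf{D}$ and $\mathbf{G}$ are block diagonal for this grouping, with the following blocks.

| Coordinates | Block of $-\mathbf{D}$ | Block of $\mathbf{G}$ |
|---|---|---|
| $u_{i,i}$ | $2(s_i\lambda_i+\varepsilon)$ | $0$ |
| $u_{k,i}$, $k\notin J$ | $s_i(\lambda_i-\lambda_k)$ | $s_i^2\lambda_i\lambda_k$ |
| $(u_{j,i},u_{i,j})$, $i<j$ in $J$ | $\mathbf{A}$ | $\lambda_i\lambda_j\mathbf{p}\mathbf{p}^T$ |

Here

$$\mathbf{A}=\begin{pmatrix}s_i\lambda_i&-p_{j,i}\\s_j\lambda_j&-p_{i,j}\end{pmatrix}\begin{pmatrix}1&1\\\lambda_j&\lambda_i\end{pmatrix}.\tag{A.1}$$

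The two factors have determinants $\kappa$ and $\delta$, and the second maps $\mathbf{z}$ to $(0,-\delta)^T$. Thus

$$\mathrm{Tr}\,\mathbf{A}=\tau,\qquad\det\mathbf{A}=\delta\kappa,\qquad\mathbf{A}\mathbf{z}=\delta\mathbf{p}.\tag{A.2}$$

The scalar blocks of $-\mathbf{D}$ are positive. Indeed, $s_i>0$ and $\lambda_i>\lambda_k$ for the dominant algorithms, while for the OFA these blocks are $2(1-\lambda_i)$ and $\lambda_k-\lambda_i$.

The product $A_{12}A_{21}=(s_i-p_{j,i})(s_j-p_{i,j})\lambda_i\lambda_j$ equals $\lambda_i\lambda_j$ for the WSA and $0$ otherwise. So the discriminant $(A_{11}-A_{22})^2+4A_{12}A_{21}$ is nonnegative, and the eigenvalues of $\mathbf{A}$ are real. Their sum $\tau$ and product $\delta\kappa$ are positive, so both are positive. ∎

## B Proof of Theorem 2

Each eigenvalue of the map $\mathbf{C}\mapsto\mathbf{D}\mathbf{C}+\mathbf{C}\mathbf{D}^T$ is a sum of two eigenvalues of $\mathbf{D}$, and is nonzero by Theorem 1. Hence (3.9) has exactly one solution, and it suffices to exhibit a block diagonal one.

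The scalar blocks give $0$ and (3.16). For a pair $i<j$ in $J$ we need

$$\mathbf{A}\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf{A}^T=\lambda_i\lambda_j\,\mathbf{p}\mathbf{p}^T.\tag{B.1}$$

Apply the Cayley–Hamilton identity $\mathbf{A}^2=\tau\mathbf{A}-\delta\kappa\mathbf{I}$ to $\mathbf{z}$. Since $\mathbf{A}\mathbf{z}=\delta\mathbf{p}$, we get $\mathbf{A}\mathbf{p}=\tau\mathbf{p}-\kappa\mathbf{z}$, and therefore

$$\mathbf{A}\Big(\mathbf{p}\mathbf{p}^T+\frac\kappa\delta\,\mathbf{z}\mathbf{z}^T\Big)=\tau\,\mathbf{p}\mathbf{p}^T+\kappa\,(\mathbf{p}\mathbf{z}^T-\mathbf{z}\mathbf{p}^T).\tag{B.2}$$

The last term is antisymmetric, so adding (B.2) to its transpose leaves $2\tau\mathbf{p}\mathbf{p}^T$. Thus (3.17) satisfies (B.1). Writing the blocks in the basis $\mathbf{e}_i\otimes\mathbf{v}_k$ gives (3.15).

Formulas (3.18)–(3.20) are (3.17) with the tabulated constants. One uses $\mathbf{p}=\alpha_i\mathbf{z}$ and $\alpha_i^2\delta+\kappa=\alpha_i\tau$ for the SGA, $\delta+\kappa=\lambda_i$ for the GHA, $\mathbf{p}=(1-a)(1,-a^{-1})^T$ for the WSA, and $\kappa=\tau-\delta$ for the OFA. ∎

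## C Agreement with the expressions of Delmas and Alberge

This appendix only translates notation. Formulas (3.16) and (3.18), and the lower right entry of (3.20), appear directly in [1, Eqs. (3.40)–(3.43)]. The remaining coefficients are written there as follows.

**Off-diagonal entries.** For the WSA, [1] has $c_{i,j}=\lambda_i\lambda_jd^{ij}$, where $d^{ij}=-(1-a)^2N/(2a\tau Q)$ and

$$\begin{aligned}N&=(2a^{-1}-1)\lambda_i^2+(2a-1)\lambda_j^2+(4-a-a^{-1})\lambda_i\lambda_j,\\Q&=(a^{-1}-1)\lambda_i^2+(a-1)\lambda_j^2+(2-a-a^{-1})\lambda_i\lambda_j.\end{aligned}$$

Here $Q=\delta\kappa$ and $N-Q=a(a^{-1}\lambda_i+\lambda_j)^2=a\kappa^2/(1-a)^2$. Hence $2\tau d^{ij}=-(1-a)^2/a-\kappa/\delta$, as in (3.17).

For the OFA, [1] has $c_{i,j}=h^{ij}=\lambda_i(1+\beta)/\beta-\lambda_i^2/(2\delta)$. This is the off-diagonal entry of (3.20), because $\lambda_j=\lambda_i-\delta$.

**Diagonal entries.** For the WSA, [1, Eq. (B.30)] amounts to

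$$b_{j,i}=\frac{(1-a)^2\lambda_i\lambda_j-2a\lambda_ic_{i,j}}{2[\lambda_i-(1-a)\lambda_j]},\qquad b_{i,j}=\frac{(1-a^{-1})^2\lambda_i\lambda_j-2a^{-1}\lambda_jc_{i,j}}{2[\lambda_j-(1-a^{-1})\lambda_i]}.$$

For the OFA, the constant $g^{ij}$ of [1] is

$$b_{j,i}=\frac{(1+\beta)^2\lambda_i\lambda_j-2\beta\lambda_ic_{i,j}}{2[(1+\beta)\lambda_j-\lambda_i]}.$$

The three denominators are positive, and each relation is a diagonal entry of (B.1) rearranged. They therefore hold for (3.17).
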